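\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=.9in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fup}{f^{\uparrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Test}{\textsc{Test}}

\title{The Oracle Cost of Non-monotonicity in\\ Constrained Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for monotone submodular maximization have been extended to non-monotone objectives one constraint at a time. We ask whether non-monotonicity itself costs oracle queries, and prove that it can. For every $\gamma\in(0,1)$, we give explicit down-closed constraints on $n$ elements under which the greedy algorithm achieves a $(1-1/\e)$-approximation for monotone objectives with $n^{\gamma}$ queries, whereas deterministic algorithms for non-monotone objectives need $n^{1-\gamma}$ queries even for a ratio of $n^{-\Omega(\gamma^2)}$. If oracle values may have adversarial relative error $n^{-1/12}$, a variant remains easy for monotone objectives but admits no constant-factor approximation with polynomially many queries, even by randomized algorithms. Conversely, for exact oracles and every known down-closed constraint, we turn any $\alpha$-approximation algorithm for monotone objectives with $Q$ queries into an $\Omega(\alpha/\log n)$-approximation algorithm for non-monotone objectives. It makes $Q+O(n\log n)$ queries, and a version that preserves determinism makes $O(Q\log^2n+n\log n)$. The additive term of the latter is thus optimal up to a factor of $n^{o(1)}$. Finally, for the constraints used in our lower bounds, randomness and exact values together give a constant ratio in expectation with far fewer than $n$ queries.
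\end{abstract}

\section{INTRODUCTION}
We study the problem
\begin{equation}\label{eq:problem}
\mathop{\mathrm{maximize}}_{S\subseteq V}\quad f(S)\qquad\text{subject to}\quad S\in\cF .
\end{equation}
Here $V$ has $n\ge2$ elements, $f:2^V\to\R$ is non-negative and submodular, and $\cF\subseteq2^V$ is down-closed, i.e., subsets of feasible sets are feasible. The algorithm knows $\cF$ and accesses $f$ through a value oracle. Its cost is the number of oracle queries.

For a cardinality constraint and monotone $f$, the stochastic greedy algorithm (SG) of \citet{mirzasoleiman2015} nearly attains the ratio $1-1/\e$ with $O(n)$ queries. \citet{sakaue2020} pointed out that algorithms for non-monotone objectives were much less economical, and showed that SG, slightly modified, attains a ratio close to $1/4$ for them with about $n\ln2$ queries. That paper also attributes the possibility of making fewer than $n$ queries to the fact that the guarantee holds only in expectation.

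This raises two questions that go beyond a particular algorithm or constraint. If monotone objectives can be approximated with few queries under a constraint, must the same be true of non-monotone objectives? And is a guarantee in expectation really what allows a non-monotone algorithm to make fewer than $n$ queries?

\begin{table}[htb]
\centering
\caption{Summary of Results. All rows but the first concern non-monotone objectives.}
\label{table}
\small
\begin{tabular}{lllll}
\toprule
 & Constraint & Ratio & Oracle complexity & Remark\\
\midrule
Greedy (monotone) & $k$ of $m$ groups & $1-1/\e$ & $mk$ & Deterministic\\
Theorem~\ref{thm:det} & Groups, $mk\le n^\gamma$ & $n^{-\Omega(\gamma^2)}$ & at least $n^{1-\gamma}$ & Deterministic\\
Theorem~\ref{thm:noise} & Groups, $mk\le n^{1/4}$ & any constant & superpolynomial & Randomized, error $n^{-1/12}$\\
Theorem~\ref{thm:red} & Any down-closed & $\Omega(\alpha/\log n)$ & $Q+O(n\log n)$ & Randomized\\
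 & & & $O(Q\log^2n+n\log n)$ & Preserves determinism\\
Theorem~\ref{thm:rand} & $k$ of $m$ groups & $\Omega(1)$ & $O(m\log^5(mn))$ & Randomized\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}
Our lower bounds use a cardinality constraint on overlapping groups: we may choose $k$ of $m$ given groups and keep any subset of their union. Table~\ref{table} summarizes the following results.
\begin{itemize}
\item We separate the two cases polynomially for deterministic algorithms. There are explicit group constraints under which monotone objectives need at most $n^\gamma$ queries, while non-monotone ones need $n^{1-\gamma}$ queries even for a polynomially small ratio. The gap can be widened to $n^{o(1)}$ versus $n^{1-o(1)}$ for every ratio of the form $1/\mathrm{polylog}(n)$.

\item If the oracle has adversarial relative error $n^{-1/12}$, the gap becomes superpolynomial and holds for randomized algorithms. Under suitable group constraints, the greedy algorithm still achieves $1-1/\e-o(1)$ for monotone objectives with $n^{1/4}$ queries, but polynomially many queries give no constant ratio for non-monotone objectives.

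\item With an exact oracle, we show that the first gap is essentially the largest possible if a logarithmic loss in the ratio is accepted. For every down-closed constraint, $O(n\log n)$ queries suffice to prepare monotone functions on which an arbitrary monotone algorithm can be run, each of its queries costing one query to $f$. The loss is $O(\log n)$ in general. For symmetric $f$, a randomized variant loses only a factor of $4$.

\item For every group constraint, a randomized algorithm with an exact oracle achieves a constant ratio in expectation with $O(m\log^5(mn))$ queries. Hence, for group constraints, the explanation suggested by \citet{sakaue2020} is correct in a strong form: it is randomness that brings the number of queries polynomially below $n$.
\end{itemize}
Note that we do not separate the two cases for randomized algorithms with an exact oracle, and we do not know whether the logarithmic loss of the reduction is necessary. Our constants are not optimized, and those of Theorem~\ref{thm:rand} are too large for practical use.

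\subsection{Related Work}
Under a cardinality constraint, $O(n)$ queries give a constant ratio both for monotone objectives \citep{mirzasoleiman2015,kuhnle2021,li2022} and for non-monotone ones \citep{buchbinder2017,sakaue2020}. For the latter this holds deterministically even under a knapsack constraint \citep{liu2026}. The lower bounds of \citet{li2022} and \citet{peng2025} for cardinality constraints already hold for monotone objectives, so they do not distinguish the two cases. The best ratios achievable with polynomially many queries do differ, but by a constant factor; see \citet{aggarwal2026} and \citet{feldman2026} for recent bounds.

Without a constraint, the monotone problem needs no queries, and a random set gives a $1/4$-approximation for the non-monotone problem \citep{feige2011}. Deterministically, $O(\log n)$ fixed queries give a ratio of $\Omega(1/\log n)$ \citep{chekuri2026}, and polynomially many give $1/4-\epsilon$ \citep{adamczyk2026}. Thus a gap like that of Theorem~\ref{thm:det} cannot occur there. Inexact oracles can make monotone maximization hard \citep{horel2016}; Theorem~\ref{thm:noise} concerns an error level that is harmless for monotone objectives under the same constraint.

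Monotone algorithms are usually transferred by repetition \citep{gupta2010} or subsampling \citep{feldman2017,sakaue2020}. These methods use properties of the particular algorithm, such as a bound of the form $f(S)\ge\alpha f(S\cup A^*)$ for an optimal $A^*$. Our reduction assumes only an approximation guarantee. We are not aware of an earlier transfer of this generality that nearly preserves the oracle complexity.

Several of our tools are known. The character sum in Lemma~\ref{lem:psi} is an eigenvalue of the bilinear forms scheme \citep{delsarte1978}, and Fourier analysis of matrix rank has been used for communication lower bounds \citep{sun2012,sherstov2024}. Hiding a union by signed weights is in the spirit of approximate inclusion--exclusion \citep{linial1990}. Perturbing an instance orthogonally to all queries appears in \citep{graur2020}, and the proof of Theorem~\ref{thm:noise} follows the pattern of statistical query bounds \citep{blum1994}. Making a submodular function monotone by a modular term is classical \citep{cunningham1983}; our task is to keep that term small on all feasible sets. We also use multiplicative weights \citep{arora2012}, threshold greedy \citep{badanidiyuru2014}, and the estimation of a norm by magnitude classes \citep{indyk2005}.

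\subsection{Notation and Definitions}
We write $f_A(Y)=f(A\cup Y)-f(A)$ and identify an element with a singleton. A function is submodular if $f_A(u)\ge f_{A'}(u)$ whenever $A\subseteq A'$ and $u\notin A'$, monotone if all these marginal gains are non-negative, and normalized if $f(\emptyset)=0$. A non-negative submodular function is subadditive. ``Non-monotone'' means ``not necessarily monotone.'' We let $A^*$ be an optimal solution to \eqref{eq:problem}, $\OPT=f(A^*)$, and $\fup(S)=\max_{Y\subseteq S}f(Y)$. We assume that every singleton is feasible, since other elements can be deleted. Ratios of randomized algorithms are in expectation.

For a vector $x$ we write $x(S)=\sum_{u\in S}x_u$, and for a number $a$ we write $a^-=\max\{-a,0\}$. The indicator of $S$ is $\one_S$. A \emph{random half} of a set keeps each element independently with probability $1/2$. A \emph{$\xi$-accurate oracle} is any function $\tilde f$ with $|\tilde f(S)-f(S)|\le\xi f(S)$ for all $S$; an algorithm for such oracles must work for each of them. Oracles are exact unless stated otherwise.

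\subsection{Organization}
Section~\ref{sec:mono} introduces group constraints and recalls why they are easy for monotone objectives. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} presents the algorithms. Section~\ref{sec:concl} discusses what remains open. The proofs of Lemmas~\ref{lem:psi} and~\ref{lem:test} are in the appendix.

\section{GROUP CONSTRAINT AND PROOF FOR MONOTONE CASE}\label{sec:mono}
Let $G_1,\dots,G_m$ be subsets covering $V$, and let $1\le k\le\min\{m,n\}$. The \emph{group constraint} consists of all sets contained in a union of $k$ groups. Singleton groups give the cardinality constraint. General groups give the supports considered in group-sparse model selection \citep{baldassarre2016}.

The greedy algorithm starts from $A_0=\emptyset$. For $i=1,\dots,k$, it lets $A_i$ be the set of the form $A_{i-1}\cup G_j$ with the largest oracle value.

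\begin{lem}[cf.\ \citet{nemhauser1978}]\label{lem:greedy}
If $f$ is monotone and the oracle is $\xi$-accurate, the greedy algorithm makes $mk$ queries and achieves $f(A_k)\ge(1-1/\e-2k\xi)\OPT$.
\end{lem}
\begin{proof}
Let $J$ index $k$ groups that cover $A^*$. For every $A$, monotonicity and submodularity give
\begin{equation}\label{eq:union}
\OPT\le f\Bigl(A\cup\bigcup_{j\in J}G_j\Bigr)\le f(A)+\sum_{j\in J}f_A(G_j).
\end{equation}
All queried sets are feasible, so each error is at most $\xi\OPT$. Therefore
\[
\OPT-f(A_i)\le(1-1/k)\bigl(\OPT-f(A_{i-1})\bigr)+2\xi\OPT,
\]
and the claim follows by iterating.
\end{proof}

Inequality \eqref{eq:union} lets a single query dismiss an entire group. Without monotonicity, a group with a small gain may contain a valuable part that is canceled by a harmful part. Non-negativity limits the total harm. However, if the harmful elements belong to many of the groups in $J$, a little harm can cancel a large amount of value. Our lower bounds arrange for this cancellation to occur in every query.

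\section{LOWER BOUNDS FOR NON-MONOTONE CASE}\label{sec:lower}
Let $q\ge32$ be a power of two, let $D\ge5$, and let $\cM=\Fq^{D\times D}$, which has $N=q^{D^2}$ elements. Choose one non-zero vector $a$ from each of the $k=(q^D-1)/(q-1)$ one-dimensional subspaces of $\Fq^D$. For each such $a$ and each $z\in\Fq^D$, define the group
\[
G_{a,z}=\{M\in\cM: Ma=z\}.
\]
There are $m=kq^D$ groups, so $mk\le q^{3D}$. Each contains a $q^{-D}$ fraction of $\cM$, so a union of $k$ groups contains less than a $1/(q-1)$ fraction. For every $B\in\cM$, one such union is
\[
O_B=\bigcup_aG_{a,Ba}=\{M: M-B\text{ is singular}\}.
\]
For real functions on $\cM$, let $\ip{x}{y}=\E_M[x(M)y(M)]$ with $M$ uniform, and let $\|\cdot\|$ be the associated norm. The next lemma provides signed weights that are concentrated on $O_B$ and yet look uniform to most queries.

\begin{lem}\label{lem:psi}
There are functions $\psi_B:\cM\to\R$ for $B\in\cM$ with the following properties.
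\begin{enumerate}
\item[(i)] $\E[\psi_B]=0$, and $\psi_B=1$ outside $O_B$.
\item[(ii)] $\E[(1-\psi_B)^-]\le1/(q-1)$.
\item[(iii)] $\|\sum_Bc_B\psi_B\|^2\le q^D\sum_Bc_B^2$ for all real $(c_B)$, and $\sum_B\ip{\psi_B}{y}^2\le q^D\|y\|^2$ for all $y$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:psi}. Throughout this section, $\delta=2/(q-1)$.

\subsection{$n^{1-\gamma}$ Queries for Deterministic Algorithms}
\begin{thm}\label{thm:det}
Consider the above group constraint on $V=\cM$, so that $n=q^{D^2}$. For monotone objectives, the greedy algorithm achieves the ratio $1-1/\e$ with at most $q^{3D}$ queries. For normalized non-negative submodular objectives, every deterministic algorithm that makes fewer than $n/q^{D+2}$ queries has ratio less than $3/(q-1)$.
\end{thm}
\begin{proof}
The first claim is Lemma~\ref{lem:greedy}. For $w:V\to\R$, define
\[
f^w(S)=\delta\cdot\one[S\ne\emptyset]+\ip{w}{\one_S}.
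\]
This function is normalized and submodular, and it is non-negative if $\E[w^-]\le\delta$.

Run the algorithm on $f^1$, the function given by $w\equiv1$. Let $\Pi$ be the orthogonal projection onto the span of the indicators of its queries and of its output $A$. This span has dimension at most $n/q^{D+2}$. Applying Lemma~\ref{lem:psi}(iii) to an orthonormal basis of it, we get
\[
\sum_B\|\Pi\psi_B\|^2\le q^D\cdot\frac{n}{q^{D+2}}=\frac{n}{q^2}.
\]
Hence some $B$ satisfies $\E|\Pi\psi_B|\le\|\Pi\psi_B\|\le1/q$. Let $w=1-\psi_B+\Pi\psi_B$. By Lemma~\ref{lem:psi}(ii), we have $\E[w^-]\le\frac1{q-1}+\frac1q\le\delta$, so $f^w$ is a valid objective.

Since $\psi_B-\Pi\psi_B$ is orthogonal to the span, $f^w$ and $f^1$ agree on all the queries and on $A$. The algorithm therefore outputs $A$ on $f^w$ as well, and
\[
f^w(A)=f^1(A)<\delta+\frac1{q-1}=\frac3{q-1}.
\]
On the other hand, Lemma~\ref{lem:psi}(i) gives $\ip{1-\psi_B}{\one_{O_B}}=1$. Thus the feasible set $O_B$ has value $f^w(O_B)\ge\delta+1-1/q\ge1$.
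\end{proof}

Given $\gamma\in(0,1)$, take $D=\max\{5,\lceil3/\gamma\rceil\}$ and let $q$ grow. The two bounds are then at most $n^\gamma$ and at least $n^{1-\gamma}$, and the ratio is $O(n^{-1/D^2})=n^{-\Omega(\gamma^2)}$. If we take $q=2^D$ instead, the bounds are $n^{o(1)}$ and $n^{1-o(1)}$, and the ratio is $O(2^{-(\log_2n)^{1/3}})$, which is eventually below every $1/\mathrm{polylog}(n)$. By fixing the random bits, the theorem also applies to randomized algorithms whose ratio and query bound hold on every run.

\subsection{Superpolynomially Many Queries for Inexact Oracles}
When the oracle is inexact, the queries need only be approximately orthogonal to $\psi_B$. This allows us to replace $\cM$ with a small sample while retaining all $N$ candidates for $B$.

\begin{thm}\label{thm:noise}
For $q$ and $D$ as above, there is a group constraint on $n=q^{12D}$ elements such that the following hold for $n^{-1/12}$-accurate oracles. For monotone objectives, the greedy algorithm achieves the ratio $1-1/\e-2/(q-1)$ with at most $n^{1/4}$ queries. For normalized non-negative submodular objectives, every randomized algorithm that makes fewer than $n^{(D-4)/12}$ queries has ratio less than $6/(q-1)$.
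\end{thm}
\begin{proof}
Set $\xi=q^{-D}=n^{-1/12}$, $\zeta=\xi/q$, $\Lambda=4q^D/\zeta$, and $t=16q^D/\zeta^2=16q^{3D+2}$. Let $\psi'_B$ equal $\psi_B$ where $|\psi_B|\le\Lambda$, and $0$ elsewhere. By Lemma~\ref{lem:psi}(iii),
\[
\E|\psi_B-\psi'_B|\le\|\psi_B\|^2/\Lambda\le\zeta/4 .
\]
So $1-\psi'_B$ vanishes outside $O_B$ and has mean at least $1-\zeta/4$, and its negative part has mean at most $1/(q-1)$. For a set $\mathcal B$ of $t$ matrices, let $\Psi_{\mathcal B}=|\frac1t\sum_{B\in\mathcal B}\psi'_B|$. Using Lemma~\ref{lem:psi}(iii) again,
\[
\E[\Psi_{\mathcal B}]\le\zeta/4+\sqrt{q^D/t}=\zeta/2 .
\]

We now label the $n$ elements of $V$ with independent uniform matrices, and let each element belong to the groups that contain its label. Consider the functions $\Psi_{\mathcal B}$, $1-\psi'_B$, $(1-\psi'_B)^-$, and $\one_{G_{a,z}}$. There are at most $N^{t+1}$ of them, and all take values in $[-2\Lambda,2\Lambda]$. By Hoeffding's inequality, the probability that the average over $V$ of at least one of them differs from its mean by more than $\zeta/2$ is at most
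\[
2N^{t+1}\exp\Bigl(-\frac{n\zeta^2}{32\Lambda^2}\Bigr)
\le\exp\Bigl(17q^{3D+2}D^2\ln q-\frac{q^{6D-4}}{512}\Bigr)<1 .
\]
The last step uses $D^2\ln q\le q^D$, $17\cdot512<q^3$, and $4D+5\le6D-4$. Fix a labeling with no such deviation. Since $mk\le q^{3D}=n^{1/4}$ and $k\xi<1/(q-1)$, the first claim follows from Lemma~\ref{lem:greedy}.

Regard $\psi'_B$ as a function on $V$ through the labels, and define
\[
f^{\circ}(S)=\delta\cdot\one[S\ne\emptyset]+\frac{|S|}{n},\qquad
f^B(S)=f^{\circ}(S)-\frac{\psi'_B(S)}{n}.
\]
Each $f^B$ is normalized and submodular, and it is non-negative because $\frac1{q-1}+\frac\zeta2\le\delta$. The elements with labels in $O_B$ form a feasible set of $f^B$-value at least $\delta+1-\zeta\ge1$. Every feasible $S$ has $f^\circ(S)\le\delta+k(q^{-D}+\zeta/2)\le4/(q-1)$.

Say that $S$ \emph{exposes} $B$ if $|\psi'_B(S)|>\zeta n$. A set exposes fewer than $2t$ matrices. Otherwise $t$ of them would have sums $\psi'_B(S)$ of the same sign, and the corresponding $\Psi_{\mathcal B}$ would have average greater than $\zeta$ over $V$. Let the oracle for $f^B$ return $f^B(S)$ if $S$ exposes $B$, and $f^\circ(S)$ otherwise. In the latter case the error is $0$ for $S=\emptyset$; for $S\ne\emptyset$ it is at most $\zeta$, while $f^B(S)\ge\delta-\zeta\ge1/q$. Hence this oracle is $\xi$-accurate.

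Choose $B$ uniformly, and fix the random bits of the algorithm. Its queries and its output $A$ on $f^\circ$ are at most $n^{(D-4)/12}=Nq^{-4D}$ sets. The probability that any of them exposes $B$ is at most $2tq^{-4D}=32q^{2-D}\le1/q$. If none does, the algorithm also outputs $A$ on $f^B$, and $f^B(A)\le f^\circ(A)+\zeta\le5/(q-1)$. The ratio, averaged over $B$ and the random bits, is therefore at most $\frac1q+\frac5{q-1}$. The same bound then holds for some fixed $B$.
\end{proof}

With $q=2^D$, the greedy ratio is $1-1/\e-o(1)$, while every constant ratio for non-monotone objectives requires $n^{\Omega(\sqrt{\log n})}$ queries.

\section{ALGORITHMS FOR NON-MONOTONE CASE}\label{sec:upper}
From now on the oracle is exact. For a submodular function $h$ and an ordered set $X$, the \emph{marginal vector} $v\in\R^X$ assigns to each element its gain with respect to its predecessors. By diminishing returns,
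\begin{equation}\label{eq:base}
h(Y)\ge h(\emptyset)+v(Y)\quad\text{for all }Y\subseteq X,\quad\text{with equality if $Y$ is a prefix.}
\end{equation}
We also use the lemma on which the analysis of SG in \citep{sakaue2020} rests.

\begin{lem}[\citet{buchbinder2014}, Lemma 2.2]\label{lem:bfns}
If $g$ is non-negative and submodular, and a random set $T$ contains each element with probability at most $p$ (not necessarily independently), then $\E[g(T)]\ge(1-p)g(\emptyset)$.
\end{lem}

\begin{lem}\label{lem:sample}
Let $f$ be non-negative and submodular, and let $O\subseteq V$.
\begin{enumerate}
\item[(i)] If a random set $U$ contains each element with probability at least $p$, then $\E[\fup(O\cap U)]\ge pf(O)$.
\item[(ii)] If $R$ is a random half of $V$ and $T=T(R)$ satisfies $O\cap R\subseteq T\subseteq R$, then $\E[f(T)]\ge f(O)/4$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $v$ be a marginal vector on $O$. For (i), apply \eqref{eq:base} to $Y=\{u\in O\cap U:v_u>0\}$. This gives $\E[f(Y)]\ge f(\emptyset)+p\,v(O)\ge pf(O)$. For (ii), condition on $O\cap R$ and apply Lemma~\ref{lem:bfns} to $g(\cdot)=f(\cdot\cup(O\cap R))$ and $T\setminus O$. This gives $\E[f(T)]\ge\frac12\E[f(O\cap R)]$, and \eqref{eq:base} gives $\E[f(O\cap R)]\ge f(O)/2$.
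\end{proof}
Taking $T=R$ on the ground set $S$, we recover the bound of \citet{feige2011}: a random half of $S$ has expected value at least $\fup(S)/4$.

\subsection{$\Omega(\alpha/\log n)$-approximation for Every Down-closed Constraint}
We look for subsets of $V$ on which $f$ becomes exactly monotone after a small modular term is added. Given $W\subseteq V$ and $d\in\R_{\ge0}^W$, a \emph{backward pass} starts from $U=W$, visits each $u\in W$ once, and deletes it if $f(U\setminus u)>f(U)+d_u$. It makes $|W|+1$ queries.

\begin{lem}\label{lem:pass}
For the final set $U$, the function $S\mapsto f(S)+d(S)$ is monotone on subsets of $U$. Moreover, $U=W$ or $d(W\setminus U)<f(U)$.
\end{lem}
\begin{proof}
Suppose that $u$ was kept when the current set was $U'\supseteq U$. Then $f_S(u)\ge f_{U'\setminus u}(u)\ge-d_u$ for every $S\subseteq U\setminus u$. If some element was deleted, summing over the deletions gives $f(U)>f(W)+d(W\setminus U)\ge d(W\setminus U)$.
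\end{proof}

We need $d$ to be large enough that most elements survive, and small on every feasible set. Algorithm~\ref{alg:prep} obtains such a $d$ from a greedy partition into feasible sets. It uses a \emph{$\beta$-approximate linear optimizer}, which returns a feasible set of at least $\beta$ times the maximum weight for given non-negative weights. Since $\cF$ is known, $\beta=1$ is available without oracle queries; we allow $\beta\in(0,1]$ for the sake of running time. It also uses the deterministic double greedy algorithm \citep{buchbinder2015}, which finds a subset of a non-empty set $C$ with value at least $\fup(C)/3$ using $O(|C|)$ queries. Let $\ell=\lceil\log_2n\rceil$.

\begin{algorithm}[htb]
\caption{Preparation of Monotone Pieces}\label{alg:prep}
\begin{algorithmic}[1]
\State $\pi_u\gets1$ for all $u\in V$
\For{$3\ell$ rounds}
\State Partition $V$ into feasible blocks by repeatedly applying the linear optimizer to $\pi$ on the remaining elements
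\State Run double greedy on each block, and let $\theta$ be three times the largest value found
\For{each integer $j$ such that some block $C$ has $\pi(C)\in[2^j,2^{j+1})$}
\State Let $W$ be the union of all such blocks, and set $d_u\gets4\theta\pi_u/2^j$ for $u\in W$
\State Get $U$ by a backward pass on $(W,d)$, and record the \emph{piece} $(U,d)$
\EndFor
\State Halve $\pi_u$ for every $u$ that lies in a piece of this round
\EndFor
\State \Return all pieces and the best set $A_0$ found by double greedy
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:pieces}
Algorithm~\ref{alg:prep} makes $O(n\log n)$ queries and records at most $12\ell^2$ pieces. Every element lies in at least $\ell$ pieces. Every piece $(U,d)$ satisfies $d(S\cap U)\le24f(A_0)/\beta$ for all $S\in\cF$.
\end{lem}
\begin{proof}
Each round makes $O(n)$ queries. Block weights lie between $2^{1-3\ell}$ and $2^\ell$, so a round records at most $4\ell$ pieces.

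Fix a round and an index $j$, and let $b$ be the number of blocks forming $W$. When the first of these blocks was chosen, all of $W$ still remained. Hence $\pi(S\cap W)\le2^{j+1}/\beta$ for every $S\in\cF$, and so $d(S\cap U)\le8\theta/\beta\le24f(A_0)/\beta$.

Every block $C$ has $\fup(C)\le\theta$, so subadditivity gives $f(U)\le b\theta$. If $U\ne W$, Lemma~\ref{lem:pass} yields $4\theta\pi(W\setminus U)/2^j<b\theta$. This forces $\theta>0$ and $\pi(W\setminus U)<b2^j/4\le\pi(W)/4$. The pieces of a round thus contain at least $3/4$ of the total weight, and halving multiplies the total weight by at most $5/8$. If $u$ lies in $c$ pieces, its final weight satisfies $2^{-c}\le n(5/8)^{3\ell}\le2^\ell4^{-\ell}$. Hence $c\ge\ell$.
\end{proof}

\begin{thm}\label{thm:red}
Let $\cF$ be down-closed. Suppose that an algorithm $\cA$ achieves ratio $\alpha$ with $Q$ queries for all normalized monotone submodular objectives over $\cF$. Then the ratio $\alpha\beta/(300\lceil\log_2n\rceil)$ is achieved for all non-negative submodular objectives over $\cF$ by
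\begin{enumerate}
\item[(i)] a randomized algorithm with $Q+O(n\log n)$ queries, and by
\item[(ii)] an algorithm with $O(Q\log^2n+n\log n)$ queries that is deterministic if $\cA$ and the linear optimizer are.
\end{enumerate}
One may take $\beta=1$ if only oracle queries are counted. Apart from the calls to $\cA$ and polynomially many calls to the linear optimizer, both algorithms run in polynomial time.
\end{thm}
\begin{proof}
For a piece $(U,d)$, define $g:2^V\to\R$ by
\[
g(S)=f(S\cap U)-f(\emptyset)+d(S\cap U).
\]
By Lemma~\ref{lem:pass}, $g$ is normalized, monotone, and submodular. Once $f(\emptyset)$ is known, each value of $g$ costs one query to $f$. By monotonicity and $d\ge0$, we have $g(A^*)\ge\fup(A^*\cap U)-f(\emptyset)$.

Let $S$ be the output of $\cA$ on $g$. Then $S\cap U$ is feasible, and Lemma~\ref{lem:pieces} gives
\[
\E[f(S\cap U)]\ge\alpha g(A^*)+f(\emptyset)-\frac{24}{\beta}f(A_0)\ge\alpha\fup(A^*\cap U)-\frac{24}{\beta}f(A_0).
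\]
So the better of $S\cap U$ and $A_0$ has expected value at least $\frac{\alpha\beta}{25}\fup(A^*\cap U)$.

For (i), do this for one uniformly random piece. It contains each element with probability at least $1/(12\ell)$, so Lemma~\ref{lem:sample}(i) gives $\E[\fup(A^*\cap U)]\ge\OPT/(12\ell)$. For (ii), do this for every piece and return the best set.
\end{proof}

By Theorem~\ref{thm:det}, the term $n\log n$ in (ii) cannot be replaced with $n^{1-\epsilon}$ for any fixed $\epsilon>0$. This remains true if we allow any polylogarithmic loss in the ratio and any polynomial dependence on $Q$.

The cut functions and mutual information used as benchmarks in \citep{sakaue2020} are \emph{symmetric}, i.e., $f(S)=f(V\setminus S)$. For such objectives the logarithmic loss disappears.

\begin{prop}\label{prop:sym}
Let $\cF$ and $\cA$ be as in Theorem~\ref{thm:red}. For symmetric non-negative submodular objectives, a randomized algorithm achieves the ratio $\alpha/4$ with at most $Q+n+2$ queries.
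\end{prop}
\begin{proof}
Let $R$ be a random half of $V$, and let $U=\{u\in R:f_{R\setminus u}(u)\ge0\}$. Then $f$ is monotone on subsets of $U$. By symmetry, $f_{R\setminus u}(u)=-f_{(V\setminus R)\setminus u}(u)$, and the sets $R\setminus u$ and $(V\setminus R)\setminus u$ have the same distribution. So $f_{R\setminus u}(u)\ge0$ with probability at least $1/2$, independently of whether $u\in R$. Thus $\Pr[u\in U]\ge1/4$. Run $\cA$ on $S\mapsto f(S\cap U)-f(\emptyset)$, intersect its output with $U$, and apply Lemma~\ref{lem:sample}(i).
\end{proof}

\subsection{$\Omega(1)$-approximation with $O(m\log^5(mn))$ Queries for Group Constraints}
To get below the bound of Theorem~\ref{thm:det}, we must detect cancellation inside a group without reading all its elements. The next lemma shows that randomness makes this possible. Its proof is in Appendix~\ref{app:test}. Let $\kappa=320$.

\begin{lem}\label{lem:test}
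There is a randomized procedure $\Test(h,\tau)$ with the following property. Let $h:2^X\to\R$ be normalized and submodular, possibly negative, with $|X|\le n$. Let $H=\max_{Y\subseteq X}|h(Y)|$, $\tau>0$, and $\eta\in(0,1/2)$. The procedure makes $O(\log^2n\log(1/\eta))$ queries, and with probability at least $1-\eta$,
\begin{enumerate}
\item[(a)] it rejects if $H\le\tau$;
\item[(b)] it accepts if $\kappa\tau\le H\le2\kappa\tau$.
\end{enumerate}
\end{lem}

The test does not tell a large gain from a large loss. Algorithm~\ref{alg:group} takes the group in both cases. This is safe because $f$ is non-negative, so large losses are possible only if large value has been collected.

\begin{algorithm}[htb]
\caption{Sampled Threshold Greedy on Groups}\label{alg:group}
\begin{algorithmic}[1]
\State Query $11$ random halves of each group, and let $\Gamma$ be the largest value; \Return $\emptyset$ if $\Gamma=0$
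\State Let $R$ be a random half of $V$
\For{$\tau=2^s\Gamma/(16\kappa k)$ with $s=0,\dots,\lceil\log_2(8k)\rceil$}
\State $A\gets\emptyset$
\For{$j=1,\dots,m$, stopping once $k$ groups have been taken}
\State Let $h$ be the function $f_A(\cdot)$ on $X=(G_j\cap R)\setminus A$
\If{$\Test(h,2^i\tau)$ accepts for some integer $i\ge0$ with $2^i\tau\le8n\Gamma$} take group $j$: $A\gets A\cup X$
\EndIf
\EndFor
\State Record a random half of $A$
\EndFor
\State \Return the best recorded set
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rand}
For every group constraint and every non-negative submodular $f$ with an exact oracle, Algorithm~\ref{alg:group} makes $O(m\log^5(mn))$ queries and returns a feasible set of expected value at least $\OPT/(4096\kappa)$.
\end{thm}
\begin{proof}
Feasibility is clear. There are $O(m\log^2n)$ calls to $\Test$. We choose $\eta$ of order $1/(m\log^2n)$ so that, given $R$ and $\Gamma$, some call violates (a) or (b) with probability at most $1/4$. The query bound follows.

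Let $\Delta=\max_j\fup(G_j)$. By subadditivity, $\Delta\le\OPT\le k\Delta$ and $f\le n\Delta$ everywhere. A random half of a maximizing group has value at most $\Delta$ and mean at least $\Delta/4$, so its value is at least $\Delta/8$ with probability at least $1/8$. Hence $\Delta/8\le\Gamma\le\Delta$, except with probability $(7/8)^{11}<1/4$.

Let $\mu=\min\{f(T):A^*\cap R\subseteq T\subseteq R\}$, which depends only on $R$. We have $\mu\le f(A^*\cap R)\le\OPT$, and $\E[\mu]\ge\OPT/4$ by Lemma~\ref{lem:sample}(ii). Hence $\mu\ge\frac3{16}\OPT$ with probability at least $1/16$.

With probability at least $1/32$, therefore, the bounds on $\mu$ and $\Gamma$ hold and no call violates (a) or (b). Assume this event and $\OPT>0$. Since $\Gamma\le\OPT\le8k\Gamma$, some threshold satisfies
\[
\frac{\OPT}{16\kappa k}\le\tau\le\frac{\OPT}{8\kappa k}.
\]
Consider the scan with this threshold, and let $A$ be its final set. Every group taken has $H>\tau$ by (a). Every group examined has $H\le n\Delta\le8n\Gamma$. So if $H\ge\kappa\tau$, one of its calls satisfies the hypothesis of (b). Thus every group examined and not taken has $H<\kappa\tau$.

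Suppose first that $k$ groups were taken. Order $A$ by the time of insertion, and within each inserted set put a maximizer of $|h|$ first. The marginal vector $v$ of $f$ then has $\|v\|_1\ge k\tau$ and $v(A)\ge-f(\emptyset)$. By \eqref{eq:base}, the set $Y=\{u\in A:v_u>0\}$ satisfies
\[
f(Y)\ge f(\emptyset)+\frac{\|v\|_1+v(A)}2\ge\frac{k\tau}2\ge\frac{\OPT}{32\kappa}.
\]
Otherwise all groups were examined. The set $(A^*\cap R)\setminus A$ splits into at most $k$ parts, each inside a group that was not taken. By diminishing returns, each part has gain less than $\kappa\tau$ with respect to $A$. Hence
\[
f(A)\ge f\bigl(A\cup(A^*\cap R)\bigr)-k\kappa\tau\ge\mu-\frac{\OPT}8\ge\frac{\OPT}{16}.
\]
In both cases $\fup(A)\ge\OPT/(32\kappa)$. The final halving is independent of the assumed event and loses at most a factor of $4$ in expectation. The expected output value is thus at least $\frac1{32}\cdot\frac14\cdot\frac{\OPT}{32\kappa}$.
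\end{proof}

On the constraint of Theorem~\ref{thm:det}, this algorithm makes $O(n^{2/D}\log^5n)$ queries. Theorems~\ref{thm:det} and~\ref{thm:noise} show that it can dispense with neither its randomness nor its use of high-precision values.

\section{CONCLUSION AND DISCUSSION}\label{sec:concl}
We compared monotone and non-monotone submodular maximization under the same constraint. For deterministic algorithms, non-monotonicity can raise the oracle complexity from $n^{o(1)}$ to $n^{1-o(1)}$. With exact oracles, this is essentially the largest possible increase if a logarithmic loss in the ratio is allowed. With relative error $n^{-1/12}$, non-monotonicity can rule out every constant ratio for polynomially many queries. For group constraints, randomness and exact values together restore a constant ratio with nearly as few queries as there are groups.

Two questions remain. The first is whether Theorem~\ref{thm:red} holds with a constant loss, as it does for symmetric objectives. The second is whether some down-closed constraint separates the two cases polynomially for randomized constant-factor algorithms with exact oracles. By Theorem~\ref{thm:rand}, the constraints constructed here do not.

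\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{PROOF OF LEMMA~\ref{lem:psi}}\label{app:psi}
Let $\chi:\Fq\to\{\pm1\}$ be a non-trivial additive character, which is real because $q$ is even. The functions $\chi_P(M)=\chi(\operatorname{tr}(PM))$ for $P\in\cM$ form an orthonormal basis. Define
\[
\phi(M)=\sum_{P\text{ invertible}}\chi_P(M).
\]
We include a proof of the following known formula.

\begin{lem}[cf.\ \citet{delsarte1978}]\label{lem:char}
If $M$ has rank $D-i$, then $\phi(M)=(-1)^{D-i}q^{\binom D2}\prod_{j=1}^i(q^j-1)$.
\end{lem}
\begin{proof}
Multiplying $M$ by invertible matrices on either side only permutes the terms of $\phi(M)$. So, for $M$ of rank $r$, it equals $\phi_D(r)=\sum_{P\text{ invertible}}\chi(P_{11}+\dots+P_{rr})$.

Let $r\ge1$. If $P_{1j}\ne0$ for some $j\ge2$, take the least such $j$ and add all multiples of column $j$ to column $1$. Among the resulting $q$ invertible matrices, $P_{11}$ ranges over $\Fq$ and the other diagonal entries are fixed, so their terms cancel. The remaining matrices have first row $(c,0,\dots,0)$ with $c\ne0$, arbitrary entries below $c$, and an invertible lower right block. Since $\sum_{c\ne0}\chi(c)=-1$, we obtain $\phi_D(r)=-q^{D-1}\phi_{D-1}(r-1)$. Finally, $\phi_i(0)=q^{\binom i2}\prod_{j=1}^i(q^j-1)$ is the number of invertible $i\times i$ matrices.
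\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Let $I$ be the identity matrix and set $\psi_B(M)=\phi(M-B)/\phi(I)$. By Lemma~\ref{lem:char}, if the kernel of $M-B$ has dimension $i$, then
\[
\psi_B(M)=\sigma_i,\qquad\text{where }\sigma_i=\prod_{j=1}^i(1-q^j).
\]
We have $\sigma_0=1$, and $\phi$ is a sum of non-constant characters. This proves (i).

The number of $i$-dimensional subspaces of $\Fq^D$ is
\[
\prod_{j=1}^i\frac{q^{D-j+1}-1}{q^j-1}\le\frac{q^{Di-\binom i2}}{|\sigma_i|},
\]
and each lies in the kernel of a uniform matrix with probability $q^{-Di}$. So the probability $p_i$ that the kernel has dimension $i$ satisfies $p_i|\sigma_i|\le q^{-\binom i2}$. Since $1-\sigma_0=0$ and $1-\sigma_1=q$,
\[
\E[(1-\psi_B)^-]\le\sum_{i\ge2}p_i|\sigma_i|\le\sum_{i\ge2}q^{-\binom i2}\le\frac1{q-1}.
\]
This proves (ii).

For (iii), note that $\chi_P(M-B)=\chi_P(M)\chi_P(B)$ and $\phi(I)^2=N/q^D$. By Parseval's identity, used twice,
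\[
\Bigl\|\sum_Bc_B\psi_B\Bigr\|^2=\frac{q^D}{N}\sum_{P\text{ invertible}}\Bigl(\sum_Bc_B\chi_P(B)\Bigr)^2\le q^D\sum_Bc_B^2 .
\]
The second inequality in (iii) is the same norm bound for the adjoint of the map $c\mapsto\sum_Bc_B\psi_B$.
\end{proof}

\section{PROOF OF LEMMA~\ref{lem:test}}\label{app:test}
The procedure first looks for a large value on random halves. If such values are rare, all marginal vectors turn out to be close to each other. We then estimate the $\ell_1$-norm of one of them from its sums over intervals.

\paragraph{The procedure.}
Add dummy elements, which do not affect $h$, so that $|X|=2^\ell$ with $\ell=\lceil\log_2n\rceil$. Given an order of $X$, the intervals of \emph{level} $j\in\{0,\dots,\ell\}$ are the $2^j$ consecutive blocks of equal length. If $v$ is the marginal vector of the order, then $v(I)$ can be computed for any interval $I$ with two queries to prefixes. Let $K=960\kappa$. For $a\ge0$, let $j(a)$ be the least $j\in\{0,\dots,\ell\}$ with $2^ja\ge K\tau$, or $\ell$ if there is none. Note that $j(a)$ is non-increasing in $a$.

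A \emph{descent} chooses a level $j$ and then an interval of that level uniformly at random. It repeatedly moves to the half $I$ with the larger $|v(I)|$, breaking ties to the left, until it reaches an element $u$. It returns
\[
Z=\begin{cases}(\ell+1)2^j|v_u|&\text{if }j=j(|v_u|),\\0&\text{otherwise.}\end{cases}
\]
A \emph{trial} draws a uniformly random order and averages $12K\kappa(\ell+1)$ independent descents. It is \emph{positive} if the average exceeds $6\tau$. The procedure has two stages.
\begin{enumerate}
\item Query $X$ and $\lceil\kappa\ln(1/\eta)\rceil$ random halves of $X$. Accept if some value exceeds $\tau$ in absolute value.
\item Otherwise, run $\lceil8\ln(1/\eta)\rceil$ independent trials, and accept if more than half are positive.
\end{enumerate}
A descent makes $O(\ell)$ queries, so the total is $O(\ell^2\log(1/\eta))$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
In both (a) and (b) we have $H\le2\kappa\tau$. By \eqref{eq:base}, every marginal vector satisfies
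\[
\|v\|_1=2v(\{u:v_u>0\})-h(X)\le3H .
\]
Fix an order. Call $u$ \emph{found} if the descent starting from its interval of level $j(|v_u|)$ ends at $u$. Then
\[
\E[Z]=\sum_{u\text{ found}}|v_u|\le3H .
\]
Since $|v_u|\le2H\le K\tau$, the definition of $j(\cdot)$ gives $0\le Z\le2K(\ell+1)\tau$. Hence $\operatorname{Var}Z\le12K\kappa(\ell+1)\tau^2$, and the average in a trial has variance at most $\tau^2$. By Chebyshev's inequality, it is within $3\tau$ of $\E[Z]$ with probability at least $8/9$. By Hoeffding's inequality, the second stage errs with probability at most $\eta$ whenever each trial is correct with probability at least $3/4$.

In case (a), the first stage never accepts and $\E[Z]\le3\tau$ for every order. A trial is thus positive with probability at most $1/9$, which proves (a).

Consider case (b), and let $R$ be a random half of $X$. If $|h(X)|>\tau$ or $\Pr[|h(R)|>\tau]\ge1/\kappa$, the first stage accepts with probability at least $1-\eta$. Assume that neither holds. Then $\E|h(R)|\le\tau+H/\kappa\le3\tau$. The function
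\[
s(Y)=h(Y)+h(X\setminus Y)-h(X)
\]
is non-negative and submodular. Lemma~\ref{lem:sample}(ii) therefore gives $\max_Ys(Y)\le4\E[s(R)]\le28\tau$.

Let $x$ be the marginal vector of a fixed order that starts with a maximizer of $|h|$, so that $H\le\|x\|_1\le3H$. Let $v$ be any marginal vector and $Y=\{u:v_u>x_u\}$. By \eqref{eq:base}, we have $v(Y)\le h(Y)$ and $x(Y)\ge h(X)-h(X\setminus Y)$. Since $v(X)=x(X)$,
\begin{equation}\label{eq:close}
\|v-x\|_1=2\bigl(v(Y)-x(Y)\bigr)\le2s(Y)\le56\tau .
\end{equation}

Now let $v$ come from the random order of a trial. For $u$ with $x_u\ne0$, let $I_u$ be its interval of level $j(2|x_u|)$; this level does not depend on the order. Call $u$ \emph{isolated} if $\sum_{u'\in I_u\setminus u}|x_{u'}|\le|x_u|/4$. If the level is $\ell$, then $u$ is isolated. Otherwise, each other element lies in $I_u$ with probability at most $2^{-j(2|x_u|)}\le2|x_u|/(K\tau)$. The sum then has mean at most $6H|x_u|/(K\tau)\le|x_u|/80$. So $u$ fails to be isolated with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$,
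\begin{equation}\label{eq:isolated}
\sum_{u\text{ isolated}}|x_u|\ge\frac{\|x\|_1}2\ge\frac{\kappa\tau}{2}=160\tau .
\end{equation}

Call an isolated $u$ \emph{spoiled} if $\sum_{u'\in I_u}|v_{u'}-x_{u'}|\ge|x_u|/2$. Any two intervals are nested or disjoint, so the maximal intervals $I_u$ of spoiled elements are disjoint and contain all spoiled elements. Each of them satisfies
\[
\sum_{u'\in I_u}|x_{u'}|\le\frac54|x_u|\le\frac52\sum_{u'\in I_u}|v_{u'}-x_{u'}| .
\]
By \eqref{eq:close}, the spoiled elements contribute at most $140\tau$ to \eqref{eq:isolated}.

Finally, let $u$ be isolated and not spoiled. Then $|x_u|/2\le|v_u|\le2|x_u|$, so its interval of level $j(|v_u|)$ is contained in $I_u$. Moreover,
\[
|v_u|-\sum_{u'\in I_u\setminus u}|v_{u'}|>|x_u|-\frac{|x_u|}4-\frac{|x_u|}2>0 .
\]
At every step of the descent, the half containing $u$ therefore has the strictly larger absolute sum, and $u$ is found. Under \eqref{eq:isolated} we conclude that $\E[Z]\ge(160\tau-140\tau)/2=10\tau$. A trial is thus positive with probability at least $1-\frac1{10}-\frac19>\frac34$, which proves (b).
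\end{proof}

\end{document}
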